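# Ensemble Selection for Next-Word Prediction: Minimax Regret with Correlated Models and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—A keyboard that merges the suggestions of several language models earns a click when at least one of them is right. We study how fast a device with an energy budget $b$ per round can learn the best ensemble of $N$ models whose errors are arbitrarily correlated within a round and independent across rounds. Suppose that the device can poll a random $q$-fraction of the models in one round. We obtain regret $O((N^2/b)^{1-\beta}T^{\beta})$ against the exact optimum, where $\beta=\max\{2/3,(2-2q)/(2-q)\}$. For every $q\in(0,1)$, we prove a matching lower bound, up to a factor $T^{o(1)}$, for a family of large two-tier edge systems. We then consider a plain cap of $qN$ models per round, which includes Best-of-K semi-bandits. Let the budget be a fixed fraction of $N$ below one, and let $N\le T\le 2^{o(N)}$. The minimax regret is $N^{1/3}T^{2/3+o(1)}$ if $q\ge1/2$. If $q<1/2$, its exponent on superpolynomial horizons lies strictly between $2/3$ and $1$. The results concern statistical cost: our algorithm may take exponential time.**

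***Index Terms*—Best-of-K bandits, distributed inference, minimax regret, online control, population recovery.**

## I. Introduction

Edge computing lets a mobile keyboard send one input to several trained language models, remove duplicate suggestions, and display the rest. Each request costs energy, and only a limited number of requests can be served in time. The device must therefore learn which models to use together.

Wang, Shao, and Lui [1] formulated this task as a constrained bandit problem. Their algorithm, DONUT, optimizes a click-through rate (CTR) that adds up the accuracies of the selected models. This sum does not capture the reason for using an ensemble. Two copies of one model are no better than one copy, whereas two weak models that fail on different inputs can be excellent together. The probability of a click on the merged list is the probability of a *union* of events.

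Optimizing the union is difficult for two reasons.

First, it depends on correlations of every order. Under arbitrary correlation, the guarantees we know of either lose a factor $1-1/e$ [3], [4] or treat each of exponentially many subsets as a separate arm [2].

Second, the selections that teach the device most need not be those that serve the user best. Lower bounds must account for a device that chooses its observations adaptively and can measure any feasible ensemble directly.

Our contributions are as follows.

- *Modeling:* We retain the deadlines, energy budget, and feedback of [1], and use the CTR of the merged list. We identify the *polling rate* $q$ as the parameter governing worst-case regret (Section III).
- *Algorithm Design:* We combine an estimator from population recovery with a virtual energy queue. For fixed $q$, regret against the exact optimum is polynomial in $N$ and sublinear in $T$ (Section IV and Theorem 1).
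- *Optimal Exponent:* For every $q\in(0,1)$, this bound is tight in both $N$ and $T$, up to $T^{o(1)}$, on a family of large two-tier systems (Theorem 2).
- *Sharp Threshold:* Consider a plain cap, a budget that is a fixed fraction of $N$ below one, and a superpolynomial but subexponential horizon. Regret $T^{2/3+o(1)}$ is attainable if and only if the cap is asymptotically at least half of the models (Theorem 3).

The lower bounds are the main technical contribution. We do not determine the exact exponent for a plain cap below one half, and we do not treat the user-impatience objective of [1].

## II. Related Works

### A. Bandit Selection of Ensembles

Without deadlines or a separate energy budget, our capped problem is the Best-of-K semi-bandit of Simchowitz, Jamieson, and Recht [2]. They plant a parity on one subset to force exhaustive search, at a gap exponentially small in the ensemble size. We use short parities of this kind as one component of our construction.

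For independent outcomes, regret $\widetilde O(\sqrt{NT})$ is attainable [5], [6]. For arbitrary outcomes, online greedy algorithms compete with $1-1/e$ times the optimum [3], [4]. A $T^{2/3}$ rate caused by costly exploration is familiar from partial monitoring [7]. It also arises for general submodular rewards when only a noisy total is observed and the benchmark is greedy [8]. In our setting every selected outcome is observed, and the benchmark is exact.

### B. Estimating a Union from Partial Observations

Linial and Nisan [9] studied the estimation of a union from intersections. Gao and Gao [10] recently showed that comparing two pools of $n$ models can require $2^{\Omega(\sqrt n)}$ adaptive intersection counts.

Closest to our methods is *population recovery* [11], [12], where each coordinate of a random vector is revealed independently with probability $q$. Polyanskiy, Suresh, and Wu [13] showed that estimating the probability of the zero vector takes about $\varepsilon^{-2\max\{1,(1-q)/q\}}$ samples; see also [14]. That exponent and its transition at one half are due to this literature. So are our Lemma 1 and the analytic function and geometric weights in Lemma 3.

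Those lower bounds concern a passive observer. They do not apply to a device that can evaluate any feasible ensemble in $O(\varepsilon^{-2})$ rounds by selecting it. We show that the transition survives adaptive selection, and that in two-tier systems the whole exponent survives.

## III. System Model & Problem Formulation

### A. Model Selection

There are $N$ models and rounds $t=0,\dots,T-1$. At the start of a round, the device observes whether each model can answer in time, $s_i(t)\in\{0,1\}$, and its energy cost, $W_i(t)\in[0,1]$. The indicators $s_i(t)$ are independent across models, with known means $p_i$.

The device selects a set $S(t)$ of in-time models from a known family $\mathcal F$ containing $\varnothing$. It spends energy
$$\eta(t)=\sum_{i\in S(t)}W_i(t)$$
and observes the click-through indicator $a_i(t)\in\{0,1\}$ of each selected model.

The vector $a(t)$ has an **arbitrary unknown law** and is independent of $(s(t),W(t))$. The triples $(s(t),W(t),a(t))$ are i.i.d. over rounds.

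### B. Click-Through Rate, Energy, and Regret

The CTR of an ensemble is
$$f(S)=\Pr\{a_i(t)=1\text{ for some }i\in S\}.$$
Fix a budget $b\in[1,N]$. An algorithm is *admissible* if $\sum_t\mathbb E[\eta(t)]\le bT$ under every law of $a(t)$.

Let $R^*$ be the supremum of the expected CTR over stationary randomized selection rules that see $(s(t),W(t))$ and have mean energy at most $b$. The cumulative regret is
$$\mathrm{Reg}(T)=TR^*-\sum_t\mathbb E[f(S(t))].$$
The minimax regret $\mathrm{Reg}^*(T)$ is the infimum over admissible algorithms of the supremum over laws of $a(t)$.

### C. Polling Rate

A system *supports polling rate* $q\in(0,1/2]$ if $p_i\ge q$ for all $i$, and a random set containing each model independently with probability $q$ belongs to $\mathcal F$ with probability at least $1-1/T$.

For $q\in(0,1]$, define
$$\gamma(q)=2\max\Big\{1,\frac{1-q}{q}\Big\},\qquad 
\beta(q)=\frac{\gamma(q)}{\gamma(q)+1}=\max\Big\{\frac23,\frac{2-2q}{2-q}\Big\}.$$

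### D. Two Concrete Systems

Our lower bounds concern the following systems. In both, every model is always in time and costs one unit of energy.

*Capped system.* As in [1], $\mathcal F=\{S:|S|\le n\}$. The budget is an integer $b\le n$. The case $b=n$ is the Best-of-K semi-bandit.

*Two-tier system.* There are $G$ regions, each with $M$ edge servers hosting $H$ models apiece, so $N=GMH$. A server can run $h$ of its models per round. Each region also has a backup server that can absorb $H$ requests. Thus $S\in\mathcal F$ if, in every region,
$$\sum_{\text{edge servers }\Gamma}\max\{|S\cap\Gamma|-h,\,0\}\le H.$$
The budget is $b=GH$.

## IV. Algorithm Design

### A. Online Learning with Random Polls

Suppose that $z$ members of an ensemble are correct. A poll at rate $q$ finds $\mathrm{Bin}(z,q)$ of them. The following lemma converts this count into an estimate of whether $z=0$.

**Lemma 1 (Decoder [12], [13]).** Let $q\in(0,1/2]$, $\varepsilon\in(0,1]$, and $B=\varepsilon^{1-\gamma(q)/2}$. There is $\psi:\{0,\dots,N\}\to[-B,B]$ such that
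$$\big|\mathbb E[\psi(\mathrm{Bin}(z,q))]-\mathbf 1\{z=0\}\big|\le\varepsilon\qquad(0\le z\le N).$$

The decoder can be found by linear programming. For $q=1/2$, one can take $\psi(k)=(-1)^k$. Appendix A includes a proof.

Let $Y_1,\dots,Y_m$ be the sets of correct models found by $m$ polls. Set $\hat f(\varnothing)=0$, and for other sets let
$$\hat f(S)=\operatorname{clip}_{[0,1]}\Big(1-\frac1m\sum_{\tau=1}^m\psi(|Y_\tau\cap S|)\Big).\tag{1}$$
The same polls serve all ensembles.

### B. Online Control with a Virtual Queue

As in [1], we use the drift-plus-penalty method [15]. A queue starts at zero and evolves by
$$Q(t+1)=\max\{Q(t)+\eta(t)-b,\,0\}.\tag{2}$$
The device selects a feasible set of in-time models maximizing
$$V\hat f(S)-Q(t)\sum_{i\in S}W_i(t).\tag{3}$$

### C. Integrated Algorithm Design

**Algorithm 1: Poll-Then-Control**

1. With $\gamma=\gamma(q)$, set
$$\varepsilon=\Big(\frac{N^2}{bT}\Big)^{1/(\gamma+1)},\quad m=\lceil N\varepsilon^{-\gamma}\rceil,\quad T_0=\Big\lceil\frac{3mN}{b}\Big\rceil,\quad V=\frac{N^2}{\varepsilon}.$$
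If $\varepsilon>1$ or $T_0\ge T$, always select $\varnothing$.
2. In each of the first $m$ rounds, mark each in-time model $i$ independently with probability $q/p_i$. Select the marked set if it belongs to $\mathcal F$, and $\varnothing$ otherwise.
3. Form (1), and select $\varnothing$ for the next $T_0-m$ rounds.
4. From round $T_0$ onward, select by (3) and update by (2).

*Remark 1.* Solving (3) may take exponential time. Even for a known distribution, beating the factor $1-1/e$ by a constant is NP-hard in general [16].

## V. Theoretical Analysis

### A. Main Theoretical Results

**Theorem 1 (Energy and Regret).** In any system supporting polling rate $q\in(0,1/2]$, Algorithm 1 always spends at most $bT$ energy, and
$$\mathrm{Reg}(T)\le19\,(N^2/b)^{1-\beta(q)}\,T^{\beta(q)}.$$

*Proof Sketch of Theorem 1.* The polls estimate all CTRs within $O(\varepsilon)$. Paying for them takes $O(\varepsilon T)$ rounds, and the queue loses $O(\varepsilon)$ per round. Appendix A gives the complete proof.

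The next two theorems concern sequences of systems with $N\to\infty$ and $T\ge N$.

**Theorem 2 (Optimal Exponent).** Consider two-tier systems with
$$h/H\to q\in(0,1),\qquad M\to\infty,\qquad \frac{\min\{G,H\}}{\ln T}\to\infty,\qquad MH=T^{o(1)}.$$
Then
$$\mathrm{Reg}^*(T)=N^{1-\beta(q)}\,T^{\beta(q)+o(1)}.$$

For example, the size conditions hold if $M=\lceil\ln T\rceil$, $H=M^2$, and $G\ge M^2$.

**Theorem 3 (Threshold at One Half).** Consider capped systems with $n/N\to q\in(0,1]$, $b/N\to\varphi\in(0,1)$, and $\ln T=o(N)$.

(a) If $q\ge1/2$, then
$$\mathrm{Reg}^*(T)=N^{1/3}\,T^{2/3+o(1)}.$$

(b) If $q<1/2$, let
$$\gamma_-=\max\Big\{4(1-q),\ \log_2\frac{1-q}{q}\Big\},\qquad \beta_-(q)=\frac{\gamma_-}{\gamma_-+1}>\frac23.$$
Then
$$(T/N)^{\beta_-(q)}\,T^{-o(1)}\le\mathrm{Reg}^*(T)\le N^{1-\beta(q)}\,T^{\beta(q)+o(1)}.$$

*Proof Sketch of Theorems 2 & 3.* We make many candidate ensembles tie, while any other selection loses reward or wastes energy. We then improve one hidden candidate by a product of two perturbations. The first, a *lock*, is a short parity that almost no candidate can detect. It forces the device to explore outside the candidate family. The second, a *signal*, is nearly invisible to every feasible selection, on average over the hidden candidate. It determines how long that costly exploration must last. Appendices B and C give the complete proofs.

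*Remark 2.* The lower bounds cover all adaptive randomized algorithms, with unlimited computation and a budget enforced only in expectation. In particular, Best-of-K semi-bandits with arbitrary correlation admit no $\mathrm{poly}(N)\sqrt T$ regret bound, even when 99% of the models may be selected in every round.

*Remark 3.* Some restriction on the horizon is necessary. For $b=n$, treating subsets as separate arms gives regret $O(\sqrt{2^NT})$, whose exponent tends to $1/2$ when $\ln T\gg N$.

### B. Relationship Between Polling Rate & Regret

Table I lists the exponents of $T$ when $T$ is superpolynomial in $N$, under the assumptions of Theorems 2 and 3.

**TABLE I: Exponent of the minimax regret**

| $q$ | Two-tier system | Capped system |
|---|---|---|
| $[1/2,1)$ | $2/3$ | $2/3$ |
| $2/5$ | $3/4$ | between $12/17$ and $3/4$ |
| $1/3$ | $4/5$ | between $8/11$ and $4/5$ |
| $1/4$ | $6/7$ | between $3/4$ and $6/7$ |
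| $q\to0$ | tends to $1$ | tends to $1$ |

Peak capacity beyond half of the models does not improve the exponent, while any fixed fraction below half worsens it. In capped systems, this threshold is the same for every value of $\varphi$.

## VI. Conclusion

We determined, up to subpolynomial factors, the worst-case regret of learning a correlated ensemble at every polling rate. For a plain cap, we found the minimax rate from one half upward and proved that this threshold is sharp. Closing the gap in Theorem 3(b) remains open. A plain cap lets the device concentrate its polls on related models, so it may allow a smaller exponent than a two-tier system does.

## Appendix A: Proofs of Lemma 1 and Theorem 1

We use one fact about the map $w=(1+\zeta)/(1-\zeta)$. Since $1-\zeta=2/(w+1)$, for $\sigma\in(0,1]$ and $\zeta\ne1$,
$$|\zeta-(1-\sigma)|\le\sigma\iff \operatorname{Re}w\ge\frac{1-\sigma}{\sigma},\tag{4}$$
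and the cases of equality correspond.

### A. Proof of Lemma 1

Write $\gamma=\gamma(q)$. For $x\in\mathbb R^{N+1}$ with $\|x\|_1\le1$, put
$$F(\zeta)=\sum_zx_z\zeta^z,\qquad x'_k=\sum_zx_z\Pr\{\mathrm{Bin}(z,q)=k\}.$$
Then $F(1-q+q\xi)=\sum_kx'_k\xi^k$. Hence $|F|\le1$ on the unit disc, and $|F|\le\|x'\|_1$ on the circle $|\zeta-(1-q)|=q$.

Apply the three-lines theorem to $F((w-1)/(w+1))$ on the strip $0\le\operatorname{Re}w\le\gamma/2$. By (4), evaluation at $w=1$ gives $|x_0|\le\|x'\|_1^{2/\gamma}$. If $x_0>\varepsilon$, it follows that
$$B\|x'\|_1\ge x_0(x_0/\varepsilon)^{\gamma/2-1}\ge x_0.$$
Thus $x_0-B\|x'\|_1\le\varepsilon$ in all cases. The minimax theorem yields
$$\min_{\|\psi\|_\infty\le B}\ \max_{\|x\|_1\le1}\big(x_0-\langle x',\psi\rangle\big)=\max_{\|x\|_1\le1}\big(x_0-B\|x'\|_1\big)\le\varepsilon.$$
The inner maximum on the left is the largest absolute bias of $\psi$. ∎

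### B. Proof of Theorem 1

The claimed bound equals $19\varepsilon T$, so assume $\varepsilon\le1$. Then
$$T_0\le4mN/b\le8N^2\varepsilon^{-\gamma}/b=8\varepsilon T.\tag{5}$$
This also settles the case $T_0\ge T$. Assume now that $T_0<T$.

*Estimation.* The marked set contains each model independently with probability $q$ and is independent of $a(t)$. It is discarded with probability at most $1/T$. Before clipping, (1) therefore has bias at most $\varepsilon+2B/T$. This is at most $3\varepsilon$, because $\varepsilon^{-\gamma/2}\le\varepsilon^{-\gamma-1}\le T$.

Each centered average in (1) is sub-Gaussian with variance proxy $B^2/m$. Thus $D=\max_S|\hat f(S)-f(S)|$ satisfies
$$\mathbb E[D]\le3\varepsilon+B\sqrt{2\ln(2^{N+1})/m}\le5\varepsilon.\tag{6}$$

*Energy.* The maximum of (3) is nonnegative, so $Q(t)\eta(t)\le V$. The queue cannot increase while it exceeds $V/b$. Hence
$$Q(t)\le V/b+N\le2mN,$$
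where we used $b\ge1$ and $m\ge N/\varepsilon$. By (2), the control rounds spend at most $b(T-T_0)+2mN$. The polls spend at most $mN$, so the total is at most $bT$.

*Regret.* Condition on the polls. Compare the maximizer of (3) with any stationary rule meeting the budget, and take the supremum over such rules. This gives
$$\mathbb E\big[V\hat f(S(t))-Q(t)(\eta(t)-b)\big]\ge V(R^*-D).$$
By (2), $2Q(t)(\eta(t)-b)\ge Q(t+1)^2-Q(t)^2-N^2$. Summing over the control rounds shows that their regret is at most $T(2D+N^2/(2V))$. Together with (5) and (6),
$$\mathrm{Reg}(T)\le(8+10+\tfrac12)\,\varepsilon T.\qquad∎$$

## Appendix B: A General Lower Bound

Throughout this appendix, all models are in time and have unit cost.

### A. Layouts

A *layout* consists of disjoint *groups* of models. Group $g$ is divided into $M_g$ *bundles* of $H_g$ models each. A *candidate* is a union of one bundle from every group. We require that $\sum_gH_g=b$ and that every candidate belongs to $\mathcal F$.

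Some groups are collected into $L$ disjoint nonempty *blocks*. Each group in a block carries a law $\pi_g$ on the nonnegative integers and a function $u_g$ with values in $[-1,1]$, such that
$$|\mathbb E_{\pi_g}[u_g]|\le u_g(0).\tag{7}$$
Its *strength* is $c_g=\pi_g(0)u_g(0)$. For $Z\sim\pi_g$, put
$$v_g(\rho)=\mathbb E\Big[\big(\mathbb E[u_g(Z)\mid\mathrm{Bin}(Z,\rho)]\big)^2\Big].$$
The *visibility* of the group under a selection $S$ is
$$\bar v_g(S)=\frac1{M_g}\sum_{\text{bundles }\Gamma\subseteq g}v_g\Big(\frac{|S\cap\Gamma|}{H_g}\Big)\le1.$$

A *lock group* has $\pi_g$ uniform on $\{0,1\}$ and $u_g(z)=(-1)^z$. It has strength $1/2$, and $\mathbb E[u_g]=v_g(0)=0$.

**Lemma 2.** Suppose that each block consists of $d$ lock groups with $M$ bundles each, where $M^d\ge16T$, and possibly further groups, called *signal groups*. Suppose that, for some $\kappa,\nu>0$, the signal groups of each block satisfy
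$$\prod_g c_g\ge\kappa,\qquad \prod_g\bar v_g(S)\le\nu\quad\text{for all }S\in\mathcal F.$$
Then, for every $\alpha\in(0,1/2]$,
$$\mathrm{Reg}^*(T)\ge\frac L{32}\min\Big\{\frac1{\alpha^2\nu},\ \frac{\alpha\,2^{-d}\kappa\,T}{b}\Big\}.$$

### B. Proof of Lemma 2

*Step 1: The instances.* Fix a candidate $y$, with bundle $y_g$ in group $g$. We define a law $P_y$ by assigning $Z_\Gamma$ balls to each bundle $\Gamma$. Each ball lands independently on a uniform model of its bundle. A model is correct exactly when it receives a ball.

In each round, draw one label as follows. Bundles not mentioned receive no balls.

- With probability $H_g/(2b)$, the label is group $g$. Every bundle of $g$ receives one ball. This makes the models of a bundle complementary, as in the partition systems of [16].
- With probability $1/(8b)$, the label is block $\ell$. The counts in that block have density
$$1-\alpha\prod_{g\in\ell}u_g(Z_{y_g})\tag{8}$$
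relative to independent counts $Z_\Gamma\sim\pi_g$ for $\Gamma\subseteq g$.
- Otherwise, the label is blank.

The first two cases have total probability at most $5/8$, since $L\le b$. Expression (8) is a density because a lock factor has mean zero.

*Step 2: The cost of a selection.* Put $\mathcal L(S)=f(S)-|S|/(4b)$. Since $R^*\ge f(y)$ and $|y|=b$, every admissible algorithm satisfies
$$\mathrm{Reg}(T)\ge\sum_t\mathbb E[\mathcal L(y)-\mathcal L(S(t))].\tag{9}$$

Call $S$ *regular* on a group if its intersection with that group is exactly one bundle. Write $H=H_g$ and $s=|S\cap g|$. Label $g$ and the energy spent in group $g$ contribute $\Phi/(2b)$ to $\mathcal L(S)$, where
$$\Phi=H\Big[1-\prod_{\Gamma\subseteq g}\Big(1-\frac{|S\cap\Gamma|}H\Big)\Big]-\frac s2.$$
A regular selection has $\Phi=H/2$. Every other selection has $\Phi\le(H-1)/2$:

- If $s\ne H$, this follows from $\Phi\le\min\{H,s\}-s/2$.
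- If $s=H$, some bundle contains $k\in[1,H-1]$ selected models. The product is then at least $(1-k/H)(k/H)\ge1/(2H)$.

Each irregular group therefore loses at least $1/(4b)$. Selecting models outside all groups only lowers $\mathcal L$.

Call $S$ regular on a block if it is regular on all groups of that block. A block label contributes between $0$ and $1/(8b)$ to $f$. So an irregular block loses at least $1/(8b)$ in total, compared with $y$.

If $S$ is regular on block $\ell$, its probability of no click given label $\ell$ is
$$\prod_{g\in\ell}\pi_g(0)\cdot\Big(1-\alpha\prod_{g\in\ell:\,S\cap g=y_g}u_g(0)\prod_{g\in\ell:\,S\cap g\ne y_g}\mathbb E[u_g]\Big).$$
By (7), this is smallest for $S=y$. If $S$ differs from $y$ on one of the $d$ lock groups, it exceeds that minimum by at least
$$\Delta=\alpha2^{-d}\kappa\le1.$$

Let $I_\ell$ count the rounds that are irregular on block $\ell$. Let $J_\ell$ count the rounds that are regular on it and agree with $y$ on its $d$ lock groups. By (9),
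$$\mathrm{Reg}(T)\ge\frac1{8b}\sum_\ell\mathbb E_y\big[I_\ell+\Delta(T-I_\ell-J_\ell)\big].\tag{10}$$

*Step 3: The information in one round.* Choose $y$ uniformly. Fix a block $\ell$ and condition on the bundles of $y$ outside it. Let $P_0$ be the law obtained by replacing (8) with $1$ in block $\ell$. This law does not depend on the remaining bundles of $y$.

Give the device the label and the number of balls on each selected model. This can only increase divergences. The observation laws under $P_0$ and $P_y$ agree unless the label is $\ell$. Given that label, the bundles are independent under $P_0$. The likelihood ratio of $P_y$ to $P_0$ is therefore $1-X$, where
$$X=\alpha\prod_{g\in\ell}\mathbb E_0\big[u_g(Z_{y_g})\mid\text{counts on }S\cap y_g\big].$$
Each conditional expectation depends only on the total count on $S\cap y_g$, which is a binomial thinning of $Z_{y_g}$.

We have $\mathbb E_0[X]=0$ and $|X|\le1/2$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, the one-round divergence $\mathrm{KL}(P_0\|P_y)$ is at most $\mathbb E_0[X^2]/(8b)$. For a fixed $S$, its average over $y$ is at most
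$$\frac{\alpha^2}{8b}\prod_{g\in\ell}\bar v_g(S).\tag{11}$$
The product is at most $\nu$ for every feasible $S$. It is at most $M^{-d}$ if $S$ is regular on the block.

*Step 4: Adaptive algorithms.* Put $m_0=b/(\alpha^2\nu)$ and
$$\mathcal E=\{I_\ell\le m_0,\ J_\ell>T/2\}.$$
Stop the algorithm just before any selection that would make $I_\ell$ exceed $m_0$. For each $y$, the stopped transcript determines whether $\mathcal E$ occurs.

Apply the chain rule under $P_0$, whose law of selections does not depend on $y$. By (11), the divergence between the stopped transcripts, averaged over $y$, is at most
$$\frac{\alpha^2}{8b}\big(m_0\nu+TM^{-d}\big)\le\frac18+\frac1{512}.$$
The average of $\mathbb E_0[J_\ell]$ is at most $TM^{-d}$, so the average of $P_0(\mathcal E)$ is at most $2M^{-d}\le1/8$. By Pinsker's and Jensen's inequalities, the average of $P_y(\mathcal E)$ is less than $1/8+0.26<1/2$.

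Outside $\mathcal E$, the bracket in (10) is at least $\min\{m_0,\Delta T/2\}$. Averaging (10) over $y$ thus gives regret at least
$$\frac{L}{16b}\min\{m_0,\Delta T/2\},$$
which proves the lemma. ∎

## Appendix C: Proofs of Theorems 2 and 3

### A. Two Consequences of Lemma 2

In each application, $M\to\infty$ and $d=\lceil\ln(16T)/\ln M\rceil$. Hence $d=o(\ln T)$ and $2^d=T^{o(1)}$. Recall that $b\le N\le T$.

Without signal groups, take $\kappa=\nu=1$ and $\alpha=\frac12(N/T)^{1/3}$. Lemma 2 gives
$$\mathrm{Reg}^*(T)\ge L\,(T/N)^{2/3}\,T^{-o(1)}.\tag{12}$$

Suppose instead that, for a fixed $\theta>0$, the signal groups allow
$$\kappa\ge(N/T)^{1/(\theta+1)}T^{-o(1)},\qquad \nu\le(N/T)^{\theta/(\theta+1)}T^{o(1)}.\tag{13}$$
Taking $\alpha=1/2$ gives
$$\mathrm{Reg}^*(T)\ge L\,(T/N)^{\theta/(\theta+1)}\,T^{-o(1)}.\tag{14}$$

### B. A Signal That Partial Polls Barely Detect

**Lemma 3.** Let $\delta\in(0,1/2]$ and $\lambda>0$. Let $Z$ have law $\pi(z)=\delta(1-\delta)^z$, and define $u$ by
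$$U(\zeta)=\exp\Big(-\lambda\frac{1+\zeta}{1-\zeta}\Big)=\sum_{z\ge0}u(z)\zeta^z.$$
Then $|u|\le1$, condition (7) holds, and the strength is $\delta e^{-\lambda}$. Moreover, with $\sigma=\delta+(1-\delta)\rho$,
$$v(\rho)\le\exp\big(-2\lambda(1-\sigma)/\sigma\big).$$

*Proof.* We have $|U|\le1$ on the open unit disc, so $|u(z)|\le1$. Also, $u(0)=e^{-\lambda}$. The joint probability of $Z=z$ and $\mathrm{Bin}(Z,\rho)=k$ is
$$\delta\,\big((1-\delta)\rho\big)^k\binom zk(1-\sigma)^{z-k}.$$
Since $\sum_z\binom zk(1-\sigma)^{z-k}=\sigma^{-k-1}$, every $k$ of positive probability satisfies
$$\mathbb E[u(Z)\mid\mathrm{Bin}(Z,\rho)=k]=\sigma^{k+1}\,\frac{U^{(k)}(1-\sigma)}{k!}.$$
By (4), $|U|\le e^{-\lambda(1-\sigma)/\sigma}$ on the open disc of radius $\sigma$ about $1-\sigma$. Cauchy's estimate bounds the absolute value of the conditional expectation by the same quantity. This proves the bound on $v$. Taking $\rho=0$ gives $|\mathbb E[u]|\le e^{-\lambda(1-\delta)/\delta}\le u(0)$. ∎

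### C. Proof of Theorem 2

*Upper bound.* Poll at rate $q_N=\min\{1/2,\ h/H-\sqrt{\ln T/H}\}$. By Hoeffding's inequality, a given server receives more than $h$ requests with probability at most $T^{-2}$. There are at most $T$ servers, so this rate is supported. Now apply Theorem 1, using $\beta(q_N)\to\beta(q)$ and $N^2/b=NM=NT^{o(1)}$.

*Lower bound.* Let the groups be the regions and the bundles be the edge servers. Every candidate is feasible and has size $b$. Blocks of $O(\ln T)$ regions allow $L=NT^{-o(1)}$, because $G/\ln T\to\infty$ and $MH=T^{o(1)}$. For $q\ge1/2$, the result follows from (12).

Let $q<1/2$ and fix $0<\theta<\gamma(q)$. Choose $\delta>0$ such that $q'=q+3\delta<1/2$ and $\gamma(q')>\theta$. Then choose a constant $\lambda$ so large that $c=\delta e^{-\lambda}$ satisfies
$$2e^{-\lambda\gamma(q')}\le c^\theta.$$
Equip the signal groups with the pair $(\pi,u)$ of Lemma 3.

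For large $N$, we have $h\le(q+\delta)H$. Under any feasible selection, at most $1/\delta$ servers in a region then have more than $(q+2\delta)H$ selected models. Every other server has $\sigma\le q'$. Consequently, for large $N$,
$$\bar v_g(S)\le e^{-\lambda\gamma(q')}+\frac1{\delta M}\le c^\theta\qquad(S\in\mathcal F).$$
Give each block
$$j=\Big\lceil\frac{\ln(T/N)}{(\theta+1)\ln(1/c)}\Big\rceil=O(\ln T)$$
signal groups. Then $\kappa=c^j$ and $\nu=c^{j\theta}$ satisfy (13). By (14),
$$\mathrm{Reg}^*(T)\ge N\,(T/N)^{\theta/(\theta+1)}\,T^{-o(1)}.$$
Since $\theta<\gamma(q)$ was arbitrary, the theorem follows. ∎

### D. Proof of Theorem 3

*Upper bounds.* By Hoeffding's inequality, the system supports the rate $\min\{1/2,\ n/N-\sqrt{\ln T/N}\}$. This tends to $\min\{1/2,q\}$, and $N^2/b=O(N)$. Theorem 1 gives both upper bounds.

For the lower bounds, every bundle is a single model. There are $b$ groups, so all candidates are feasible. Take
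$$M=\Big\lceil\min\big\{\ln N,\sqrt{N/\ln T}\big\}\Big\rceil.$$
Then $M\to\infty$, $dM=o(N)$, and $dM=T^{o(1)}$.

*Part (a).* Form $L=\lfloor(N-b)/(dM)\rfloor=NT^{-o(1)}$ blocks of lock groups. For large $N$, we have $Ld\le b$, and at least $b$ models remain. Use $b-Ld$ of them as singleton groups outside all blocks. Now apply (12).

*Part (b), with $\theta=4(1-q)$.* Use one block. After forming its lock groups, divide the remaining $N-dM$ models as evenly as possible into $b-d$ signal groups. Their sizes satisfy $1\le M_g=O(1)$. Put
$$\lambda=\frac{\ln(T/N)}{\theta+1},\qquad r_g=\frac{\lambda M_g}N,\qquad r=\max_gr_g=o(1).$$
Let $\pi_g$ be Bernoulli with mean $r_g$, and let $u_g(z)=(-1)^z$. Condition (7) holds because $u_g(0)=1$. Since $\sum_gr_g\le\lambda$,
$$\prod_gc_g=\prod_g(1-r_g)\ge e^{-\lambda/(1-r)}.$$
We have $v_g(1)=1$ and $v_g(0)=(1-2r_g)^2$. Therefore
$$\bar v_g(S)=1-4r_g(1-r_g)\frac{|g\setminus S|}{M_g}\le\exp\Big(-\frac{4(1-r)\lambda\,|g\setminus S|}N\Big).$$
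Every feasible selection omits at least $N-dM-n=(1-q-o(1))N$ models of the signal groups. Hence
$$\prod_g\bar v_g(S)\le e^{-(\theta-o(1))\lambda}.$$
Thus (13) holds, and (14) applies with $L=1$.

*Part (b), with $\theta=\log_2((1-q)/q)$.* Again use one block. Give it
$$j=1+\Big\lfloor\frac{\log_2(T/N)}{\theta+1}\Big\rfloor=o(N)$$
signal groups, each of size $K=\lfloor(N-dM-b)/j\rfloor$. Let $\pi_g$ be uniform on $\{0,1\}$ and $u_g(z)=(-1)^z$. Complete the layout with $b-d-j$ singleton groups outside the block.

Here $\kappa=2^{-j}$ and $\bar v_g(S)=|S\cap g|/K$. The arithmetic–geometric mean inequality and $\varphi\le q$ give
$$\prod_g\bar v_g(S)\le\Big(\frac n{jK}\Big)^j\le\Big(\frac q{1-q}+o(1)\Big)^j=2^{-(\theta-o(1))j}.$$
So (13) holds again. Taking the larger of the two values of $\theta$ in (14) completes the proof. ∎

## References

[1] S. Wang, Z. Shao, and J. C. S. Lui, "Next-word prediction: A perspective of energy-aware distributed inference," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2023.3310536.

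[2] M. Simchowitz, K. Jamieson, and B. Recht, "Best-of-K bandits," in *Proc. COLT*, 2016.

[3] F. Radlinski, R. Kleinberg, and T. Joachims, "Learning diverse rankings with multi-armed bandits," in *Proc. ICML*, 2008.

[4] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," in *Proc. NeurIPS*, 2008.

[5] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," in *Proc. COLT*, 2019.

[6] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," 2026, *arXiv:2610.17320*.

[7] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, no. 3, 2006.

[8] A. Tajdini, L. Jain, and K. Jamieson, "Nearly minimax optimal submodular maximization with bandit feedback," in *Proc. NeurIPS*, 2024.

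[9] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, no. 4, 1990.

[10] A. Gao and W. Gao, "A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection," 2026, *arXiv:2612.23797*.

[11] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff, "Restriction access," in *Proc. ITCS*, 2012.

[12] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. FOCS*, 2013.

[13] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[14] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory Comput.*, vol. 16, 2020.

[15] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.
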